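\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,listings,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\myparagraph}[1]{\smallskip\noindent\emph{\textbf{#1\,}}}
\newcommand{\acq}{\texttt{acquire}}
\newcommand{\rel}{\texttt{release}}
\newcommand{\set}{\texttt{set}}
\newcommand{\busy}{\texttt{busy}}
\newcommand{\refresh}{\texttt{refresh}}
\DeclareMathOperator{\past}{past}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\prev}{prev}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\run}{run}
\begin{document}

\title{Precise Version Maintenance with Constant-Time Acquire and Set\\ and Sublinear Release}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
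We study how fast a multiversion system with $P$ processes can detect that the last user of a version has left. Ben-David, Blelloch, Sun and Wei called this the precise Version Maintenance (VM) problem. They solved it with reads, writes and compare-and-swap (CAS), taking $O(1)$ time to acquire a version and $O(P)$ time to set or release one.

For every fixed $\varepsilon>0$ we give a deterministic wait-free solution with worst-case time $O(1)$ for acquire, $O(1)$ for set and $O(P^{\varepsilon})$ for release. It uses the same primitives and $O(P)$ words, each holding a constant number of unbounded timestamps and pointers. In their transactional framework, it makes readers and a single writer delay-free while keeping garbage collection precise.

We also show that a polynomial cost is unavoidable. In any deterministic solution from these primitives in which acquire takes a constant number $a$ of steps, set or release takes $\Omega(P^{1/a})$ steps. If acquire may take $O(\log P)$ time, our release takes $O(\log P)$ time with $O(P\log P)$ words, and no solution from these primitives has an asymptotically faster release. Our algorithm does not keep the constant contention of the earlier one. We prove that this loss is forced when acquire takes constant time and set and release take $o(P)$ time.
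\end{abstract}

\section{Introduction}

Suppose that $P$ processes share a purely functional data structure. An update builds a new version and leaves the old one intact, so a reader can work on its version for as long as it likes. To keep memory small, each version should be collected as soon as its last reader leaves. The departing reader must then find out that it is the last one. This paper asks how many instructions that takes.

Ben-David, Blelloch, Sun and Wei~\cite{BBSW} isolated the question as the \emph{Version Maintenance} (VM) problem. A process calls \acq{} to obtain the current version, may call \set{} to replace it, and calls \rel{} when it is done. A solution is \emph{precise} if each obsolete version is returned by exactly the \rel{} that gives up the last hold on it. Their wait-free solution uses reads, writes and CAS. Its \acq{} takes $O(1)$ time, but \set{} and \rel{} each scan all $P$ processes. In the resulting transactional system a single writer is delayed by $O(P)$ instructions, and any transaction may spend $O(P)$ instructions cleaning up.

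Later work reached constant expected or amortized time by giving up precision~\cite{BW,MVGC}. Blelloch and Wei~\cite{BW} conjectured that precision and constant time cannot be combined. To our knowledge, $O(P)$ has remained the best bound for precise wait-free solutions from these primitives, and no lower bound has been stated.

We show that the true cost is a trade-off between entering and leaving. All of the following results concern deterministic, precise solutions from reads, writes and CAS.
\begin{itemize}
\item For every integer $h\ge1$, there is a wait-free solution in which \acq{} takes $O(h)$ time, \set{} takes $O(1)$ time and \rel{} takes $O(hP^{1/h})$ time. It uses $O(hP)$ words. The bounds are worst case and allow concurrent writers.
\item With $h$ constant, read transactions and single-writer transactions in the framework of~\cite{BBSW} are both delay-free. Cleaning up takes $O(P^{1/h})$ time plus time linear in the garbage collected.
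\item If \acq{} takes a constant number $a$ of steps, then \set{} or \rel{} takes $\Omega(P^{1/a})$ steps. The optimal cost is $P^{\Theta(1/a)}$ for all $a$ from a sufficiently large constant up to $\frac12\log\log P$.
\item However slow the other operations are, \rel{} takes $\Omega(\log P)$ steps. The choice $h=\lceil\log P\rceil$ matches this. The bound confirms the conjecture of~\cite{BW} for these primitives.
\end{itemize}
Table~\ref{tab:results} summarizes the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & \acq & \set & \rel & Words\\
\midrule
Ben-David et al.~\cite{BBSW} & $O(1)$ & $O(P)$ & $O(P)$ & $O(P)$\\
Theorem~\ref{thm:steps}, fixed $\varepsilon>0$ & $O(1)$ & $O(1)$ & $O(P^\varepsilon)$ & $O(P)$\\
Theorem~\ref{thm:steps}, $h=\lceil\log P\rceil$ & $O(\log P)$ & $O(1)$ & $O(\log P)$ & $O(P\log P)$\\
\midrule
Theorem~\ref{thm:tradeoff} & constant $a$ & \multicolumn{2}{c}{$\Omega(P^{1/a})$ for one of the two} & any\\
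Theorem~\ref{thm:log} & any & any & $\Omega(\log P)$ & any\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds for deterministic precise VM from reads, writes and CAS. In the upper bounds, a word holds a constant number of timestamps, indices and pointers. Only the first row has constant amortized contention per step with a single writer; see Theorem~\ref{thm:contention}.}
\label{tab:results}
\end{table}

The speedup has two costs. Both algorithms pack a constant number of fields, including unbounded timestamps, into a CAS word, but our constant is larger. Also, the algorithm of~\cite{BBSW} has constant amortized contention with a single writer, while our readers can contend with each other. The second cost is necessary: if \acq{} has constant time and constant amortized contention, then \set{} or \rel{} takes $\Omega(P)$ steps.

\section{Preliminaries}\label{sec:prelim}

There are $P\ge2$ asynchronous deterministic processes. A \emph{step} is a read, write or CAS on a shared location, and \emph{time} counts local instructions as well as steps. Correctness means linearizability. Our upper bounds are on time, with words that hold $O(1)$ timestamps, indices and pointers. Our lower bounds are on steps, and allow any number of words of any size. Logarithms are base 2 unless indicated.

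\myparagraph{Transactions and delay.}
We use the terminology of~\cite{BBSW}. A transaction is invoked, responds, and then cleans up. If its user code has $m$ instructions and it responds within $O(m+\delta)$ time, it has \emph{delay} $\delta$. It is \emph{delay-free} if $\delta=O(1)$. A \emph{single-writer} transaction is a write transaction that overlaps no other write transaction.

\myparagraph{Contention.}
To measure contention, each step is given its own invocation and response. Its contention is the number of modifying steps on the same location that respond during its interval.

\myparagraph{Stores.}
We will need to change a few cells of an array atomically. A \emph{store} has a \emph{state} and an array of cells, each with $O(1)$ fields. The state and the individual cells can be read at any time. The operation \texttt{LL} also reads the state. A matching \texttt{SC} atomically changes the state and $O(1)$ cells. It succeeds if and only if no \texttt{SC} on that store has succeeded since the \texttt{LL}. We call a successful \texttt{SC} a \emph{commit}, even if it changes nothing. The following lemma is proved by standard helping in Appendix~\ref{app:tools}.

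\begin{lemma}\label{lem:store}
A store with $M$ cells has a linearizable implementation from $M+1$ CAS words in which every operation takes $O(1)$ time.
\end{lemma}

\section{The Version Maintenance Problem}\label{sec:vm}

Each process alternates \acq{} and \rel, with at most one \set{} in between. It \emph{holds} a version from the \acq{} that returns it until the next \rel. A version is \emph{live} if it is current or held. The sequential specification of precise VM~\cite{BBSW} is as follows.
\begin{itemize}
\item \acq{} returns the data pointer of the current version.
\item \set$(x)$ makes a new version with data pointer $x$ current and returns true. If another \set{} has succeeded since the caller's \acq, it may instead do nothing and return false.
\item \rel{} returns the caller's version if that version is no longer live, and the empty list otherwise.
\end{itemize}
In our solution, a \set{} succeeds exactly when the caller's version is still current.

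\subsection{The Epoch Tree Algorithm}

A natural first attempt gives each version a tree of flags with one leaf per process. A process reads the current version, flags the path from its leaf to the root, and checks that the version is still current. A releasing process only has to inspect the children of the nodes on its own path. However, the check can fail forever. In~\cite{BBSW} the writer prevents such starvation by helping each process in turn, which we cannot afford.

We let processes form groups \emph{before} they know which version they will get. There is a single tree, and each internal node passes through a sequence of \emph{epochs}. The epochs of the root are the versions. An epoch of any other node can be \emph{linked} to an epoch of its parent, and a process learns its version by following links from its leaf. One link serves everybody who arrives at that epoch, so helping a node helps a whole group. The links must then satisfy three requirements. They must lead to a recent version, they must survive while somebody relies on them, and every unused link must have a process responsible for removing it.

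\myparagraph{Nodes, epochs and links.}
Let $H=3h$ and $d=\lceil P^{1/H}\rceil$. Take a tree with $P$ leaves, all at depth $H$, in which each node has at most $d$ children. Let $s_u$ be the number of leaves below node $u$.

Each node has a store whose state is a pair (current epoch, status). An epoch $e$ consists of a number $e.\mathit{num}$, which counts $1,2,\dots$ at each node, and a reusable array index $e.\mathit{slot}$. We compare epochs of a node by number. A leaf has only one epoch. The status is \emph{idle}, \emph{asking}, or a link. A link $\ell$ consists of an epoch $\ell.\mathit{to}$ of the parent and a unique identifier, namely the sequence number of the commit that created it. We say that it goes \emph{out of} the epoch in which it was created and \emph{into} $\ell.\mathit{to}$. All nodes start idle, and the root is always idle. There are five kinds of commit.
\begin{itemize}
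\item An \emph{ask} changes idle to asking.
\item An \emph{attach} changes asking to a new link. Its target is read from the parent after the \texttt{LL}.
\item A \emph{touch} leaves a link unchanged. Its purpose is to make outstanding \texttt{SC}s fail.
\item A \emph{detach} changes a link to idle.
\item A \emph{retire} saves the state $(e,\ell)$ in the cell \texttt{rec}$[e.\mathit{slot}]$ and starts the next epoch with status idle.
\end{itemize}
Outside its store, each internal node $u$ has an array \texttt{done} of CAS words, initially zero. A retired epoch $e$ becomes \emph{finished} when $e.\mathit{num}$ is written to $u.\texttt{done}[e.\mathit{slot}]$. A link is \emph{live} from its creation until it is \emph{cut}. It is cut when it is detached, or when the epoch that was retired with it becomes finished. Retiring does not cut a link.

\myparagraph{Acquire.}
Let $u_0,\dots,u_H$ be the path from the caller's leaf to the root. The caller first walks down the path and retires epochs whose links are out of date. It then walks up. At $u_i$ it knows its epoch $n_i$, makes sure that $n_i$ has a link $L_i$, and follows $L_i$ to obtain $n_{i+1}$. Its version is $n_H$. The process remembers these values until the end of its \rel.

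\myparagraph{Set.}
A \set{} is a single attempt to retire $n_H$ at the root.

\myparagraph{Release.}
The caller cuts $L_0$ and walks up. At $u_i$ it tries to cut $L_i$ if it finds no live link into $n_i$. It continues only if it made the cut itself. The process that finishes a root epoch returns that version. While inspecting a child, the caller completes any pending ask there. This prevents a slow process from attaching to a retired epoch after the inspection.

\myparagraph{Recycling slots.}
A node keeps its retired epochs in a doubly linked \emph{main list}. At a non-root node, an epoch retired with link $\ell$ is also kept in a second doubly linked list, the \emph{bucket} with index $\lfloor \ell.\mathit{to}.\mathit{slot}/d\rfloor$. Buckets let a \rel{} search a child for a link into a given epoch.

Entries are appended at the tail, and every list has a cursor, initially null. Each append is preceded by a \emph{sweep} of that list. If the cursor is null, the sweep starts a new \emph{pass} by moving it to the tail. The sweep then examines two entries, moving the cursor toward the head and stopping early if it becomes null. An examined epoch that is finished is deleted from both of its lists, and its slot is pushed on a free stack. A cursor that points to a deleted entry moves to that entry's predecessor. A new epoch takes its slot from the free stack, or takes the least unused slot if the stack is empty.

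The lists and the stack are kept in the store. All of this bookkeeping changes $O(1)$ cells and is part of the retire commit. An attempt that reads inconsistent cells has been overtaken by another commit, and we treat it as a failed \texttt{SC}.

\begin{figure}[p]
\begin{lstlisting}
// state(u) reads the state of u's store; epoch(u) is its first component.
// u[0..H] is the caller's path.  n[], L[] and x are private.  K = 3d+1.

refresh(u, mine):
  (e, l) = LL(u)
  b = epoch(parent(u))
  if l == asking:
    SC(u, status := new link to b)                        // attach
  else if l is a link and l.to != b and u is not a leaf:
    SC(u, retire e)                                       // retire
  else if e == mine:
    if l == idle: SC(u, status := asking)                 // ask
    else:         SC(u, no change)                        // touch

acquire():
  for i = H-1 downto 1:
    repeat 2 times: refresh(u[i], none)
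  n[0] = epoch(u[0])
  for i = 0 to H-1:
    repeat 3 times: refresh(u[i], n[i])
    (e, l) = state(u[i])                                  // (*)
    L[i] = (e == n[i]) ? l : u[i].rec[n[i].slot].link
    n[i+1] = L[i].to
  x = root.data[n[H].slot]
  return x

set(y):
  (e, l) = LL(root)
  return e == n[H] and SC(root, retire e and data[new slot] := y)

release():
  LL(u[0]); SC(u[0], status := idle)                      // detach
  for i = 1 to H:
    if not cut(i): return []
  return [x]

cut(i):
  (e, l) = LL(u[i])
  if e == n[i]:
    if i == H or l != L[i] or busy(u[i], n[i]): return false
    if SC(u[i], status := idle): return true              // detach
    if epoch(u[i]) == n[i]: return false
  if i < H and u[i].rec[n[i].slot] != (n[i], L[i]): return false
  if busy(u[i], n[i]): return false
  z = u[i].done[n[i].slot]
  return z < n[i].num and CAS(u[i].done[n[i].slot], z, n[i].num)   // finish

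busy(u, b):
  for each child c of u:
    (e, l) = LL(c)
    if l == asking: SC(c, status := new link to epoch(u)) // attach
    (e, l) = state(c)                                     // (**)
    if l is a link and l.to == b: return true
    repeat K times:
      walk from the head of c's bucket floor(b.slot/d), for at most K entries:
        (e, l) = c.rec[slot of the entry]
        if l.to == b and c.done[e.slot] < e.num: return true
  return false
\end{lstlisting}
\caption{The epoch tree algorithm.}
\label{alg:tree}
\end{figure}

Figure~\ref{alg:tree} gives the code. Its guarantees are stated below and proved in Appendix~\ref{app:alg}.

\begin{theorem}[Correctness]\label{thm:lin}
The epoch tree is a linearizable solution to the precise Version Maintenance problem. A \set{} succeeds if and only if the caller's version is current at its linearization point.
\end{theorem}

\begin{theorem}[Time and space bounds]\label{thm:steps}
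For every integer $h\ge1$, in the worst case \acq{} takes $O(h)$ time, \set{} takes $O(1)$ time and \rel{} takes $O(hP^{1/h})$ time. The algorithm uses $O(hP)$ words.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

In this section, a \emph{solution} is a deterministic linearizable implementation of precise VM from reads, writes and CAS. The proofs are in Appendix~\ref{app:lower}. They use executions with at most one \set, so the bounds hold even with a single writer.

\begin{theorem}[Trade-off]\label{thm:tradeoff}
Suppose that in a solution every \acq{} takes at most $a\ge1$ steps, and every \set{} and \rel{} takes at most $r$ steps. Then
\[
a+2r\;\ge\;\frac{(P-1)^{1/a}}{96\,a\,2^{a+2^a}}.
\]
In particular, $r=\Omega(P^{1/a})$ for constant $a$.
\end{theorem}

Intuitively, a reader has to leave evidence where others will look for it. Evidence at an unpopular location is expensive to find. Evidence at a popular location can be suppressed by another reader, who overwrites it or wins the CAS. But that other reader leaves evidence too, and needs readers to suppress it, so hiding one process can involve about $2^a$ others. Paying a factor of $r$ for each of them would give an exponent near $2^{-a}$. We assign weights to partial executions so that the many choices of a suppressing reader compensate for its entire history. We then pay only once for each step of \acq.

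\begin{corollary}\label{cor:tight}
There is a constant $a_0$ such that, for $a_0\le a\le\frac12\log\log P$, the least $r$ achievable by a solution with an $a$-step \acq{} is $P^{\Theta(1/a)}$.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:steps} with $h=\Theta(a)$. For the lower bound, the denominator in Theorem~\ref{thm:tradeoff} is $2^{O(\sqrt{\log P})}=P^{o(1/a)}$ in this range.
\end{proof}

\begin{theorem}[Cost of precision]\label{thm:log}
In every solution, some \rel{} takes at least $\log_3P$ steps.
\end{theorem}

We leave open the exact trade-off for $a$ between $\frac12\log\log P$ and $\Theta(\log P)$. Our last bound shows why the epoch tree cannot have the contention guarantee of~\cite{BBSW}.

\begin{theorem}[Contention]\label{thm:contention}
Under the hypotheses of Theorem~\ref{thm:tradeoff}, there is an execution in which at least $a^{-2}\bigl((P-1)/(2r)\bigr)^{1/a}$ \acq{} operations are simultaneously about to modify the same location. If $a=O(1)$ and \acq{} has $O(1)$ amortized contention, then $r=\Omega(P)$.
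\end{theorem}

\section{Implementing Transactions}\label{sec:trans}

We use the framework of~\cite{BBSW} and replace only its VM object. User code is purely functional. A read transaction acquires a version, runs the user code and responds. A write transaction also calls \set{} on its result before responding, and retries if that fails. Each attempt ends with a \rel, followed by collection of the returned version and of any uncommitted result.

As in~\cite{BBSW}, allocating a tuple, freeing it and atomically updating its reference count each count as one instruction. The VM object does not use these instructions. We rely on three results about the framework \cite[Theorems 4.2, 5.1 and 5.3]{BBSW}. Its collector frees $F$ tuples in $O(F+1)$ time. With a linearizable precise VM object such as ours, transactions are strictly serializable. With such an object, collection is also \emph{safe} and \emph{precise}: no tuple is freed while a transaction that has not responded can reach it, and a tuple remains allocated only while the current version or an uncompleted transaction can reach it.

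\begin{theorem}[Step complexity]\label{thm:trans}
Fix $\varepsilon>0$. With the epoch tree for $h=\lceil1/\varepsilon\rceil$, the framework is strictly serializable and has safe and precise garbage collection. Moreover,
\begin{itemize}
\item read transactions and single-writer transactions are delay-free,
\item concurrent write transactions are lock-free, and
\item a cleanup that frees $F$ tuples takes $O(P^\varepsilon+F)$ time.
\end{itemize}
\end{theorem}
\begin{proof}
The correctness claims follow from Theorem~\ref{thm:lin} and the results just quoted. Before responding, a read transaction adds only an \acq{} to its user code. A single-writer transaction adds an \acq{} and one \set, which succeeds. These take $O(1)$ time by Theorem~\ref{thm:steps}. A write attempt never waits, and it fails only if another writer succeeds during it, which gives lock-freedom. Cleanup consists of one \rel{} and collection.
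\end{proof}

\section{Related Work}\label{sec:related}

The closest work is~\cite{BBSW}, which is the source of the problem and of the transactional framework. Most reclamation schemes, including hazard pointers~\cite{Michael}, save time by postponing reclamation. The acquire-retire implementation of Blelloch and Wei~\cite{BW} has constant expected overhead with pointer-width CAS, but may postpone $O(P^2)$ objects. Our proof of Theorem~\ref{thm:log} applies to the precise form of their interface, reading \set{} as an update followed by a retire, and \rel{} as a release followed by an eject. The multiversion collector of Ben-David et al.~\cite{MVGC} takes constant amortized time and also retains unneeded versions. Stronger primitives change the problem. For example, Ianni, Pellegrini and Quaglia~\cite{ARC} count the readers of a buffer in constant time using fetch-and-add and swap. Our lower bounds do not apply to those primitives.

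The epoch tree uses several known ideas. Trees that record whether any process is present appear in SNZI~\cite{SNZI}. Repeating an \texttt{LL}/\texttt{SC} attempt a constant number of times at each node comes from Afek, Dauber and Touitou~\cite{ADT} and from $f$-arrays~\cite{farray}. The asking status follows the helping used for atomic copy~\cite{copy} and for lazily assigned timestamps~\cite{vcas}. Stores use cooperative helping in the style of Barnes~\cite{Barnes}, and sweeping is a routine deamortization. What we add is the hierarchy of epochs that are bound to versions late, and the two-pass protocol that keeps it both recent and precise.

The proof of Theorem~\ref{thm:log} is an application of Jayanti's wakeup argument~\cite{wakeup}. Hendler and Khait~\cite{HK} prove trade-offs between reads and updates for counters, snapshots and max registers. Hiding a process behind another one's write or CAS is standard in lower bounds for mutual exclusion; see~\cite{KA}. The weights in the proof of Theorem~\ref{thm:tradeoff} are related to the spread families used in sunflower bounds~\cite{ALWZ}. Our way of joining two histories over a common part was suggested by Hrushovski's amalgamation construction~\cite{Hrushovski}. That proof uses no theorem from these papers.

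\appendix

\section{Epoch Tree Proofs}\label{app:alg}

\subsection{Stores and Swept Lists}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:store}]
A header word holds the number $m$ of commits so far, the state, and a log of the cell assignments made by commit $m$. Each cell carries a tag, initially zero. Reading the state and \texttt{LL} both read the header.

An \texttt{SC} first applies the log that its \texttt{LL} read, say log $m$. For each assignment of a value $y$ to a cell, it reads the cell and, if the tag is below $m$, tries once to CAS it to $(m,y)$. It then tries to CAS the header from the value read by its \texttt{LL} to the new header, numbered $m+1$. This CAS is its linearization point.

We claim that log $m$ is fully applied before commit $m+1$. Tags only increase. By induction, once commit $m$ has occurred all earlier logs are fully applied, so no CAS on their behalf can succeed. Hence a CAS for log $m$ fails only if the tag has already reached $m$. This proves the claim.

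To read a cell, read the header, say with number $m$. If the log assigns to the cell, return that value. Otherwise read the cell itself. By the claim, it holds its correct value as of some commit $m'\ge m$ that has already occurred. In both cases the value returned was correct at some moment during the read.
\end{proof}

We will often use two consequences of the specification of a store.
\begin{itemize}
\item[(S1)] At least one commit occurs between an \texttt{LL} and the end of its matching \texttt{SC}.
\item[(S2)] Among the commits on a store after time $t$, all but possibly the first have their \texttt{LL} after $t$.
\end{itemize}

\begin{lemma}\label{lem:sweep}
If a swept list never contains more than $m\ge1$ unfinished epochs, then its length never exceeds $3m$.
\end{lemma}
\begin{proof}
We show that each pass starts with at most $2m$ entries. The first starts with none. A pass that starts with at most $2m$ entries lasts for at most $m$ appends, so the length stays at most $3m$. Every entry that was present at the start and survives the pass was unfinished when examined. It was therefore unfinished at the \texttt{LL} of the first commit of the pass. There are at most $m$ such entries, so the next pass starts with at most $2m$.
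\end{proof}

\subsection{Proof of Correctness}

For now, give each node unlimited slots and buckets. Appendix~\ref{app:space} bounds how many are used. We also let an \acq{} halt if the value it assigns to $L_i$ is not a link; Lemma~\ref{lem:pin} shows that this never happens. Thus every $n_i$ is an epoch of $u_i$ that has already been current.

\begin{observation}\label{obs:basic}
\begin{enumerate}
\item[(a)] The only commit possible from status asking is an attach. At most one link out of an epoch is live at any time.
\item[(b)] A slot is reused only after its epoch is finished. An epoch $e$ is finished if and only if $\texttt{done}[e.\mathit{slot}]\ge e.\mathit{num}$, and at most one CAS finishes it.
\item[(c)] At height $i$, a process can cut only its own link $L_i$.
\item[(d)] Distinct retired epochs of a non-root node were retired with links into distinct epochs.
\end{enumerate}
\end{observation}
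\begin{proof}
Parts (a)--(c) follow directly from the code and the recycling rule. For (d), an epoch is retired with link $\ell$ only after the parent has left epoch $\ell.\mathit{to}$. Every later attach at the node reads the parent after that.
\end{proof}

We first describe what \busy{} detects. The assumption on buckets is removed immediately afterwards.

\begin{lemma}\label{lem:busy}
Consider an execution in which no bucket ever has more than $K=3d+1$ entries, and a call $\busy(u,b)$ in it.
\begin{enumerate}
\item[(a)] If some link into $b$ is live throughout the call, it returns true.
\item[(b)] If it returns true, some link into $b$ is live at some moment of the call.
\item[(c)] If $b$ was retired before the call and the call returns false, no link into $b$ is live at or after its return.
\end{enumerate}
Consequently, no link into a finished epoch is ever live.
\end{lemma}
\begin{proof}
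Consider the iteration for a child $c$, and let $t$ be the time of the read marked \texttt{(**)}. Suppose that a link from $c$ into $b$ is live from $t$ to the end of the iteration. We claim that the iteration returns true.

This is clear if the link is the status at time $t$. Otherwise its epoch is retired and remains unfinished, so it stays in the bucket being searched. At most $K-1$ entries precede it, and no entry is ever inserted before it. Hence during one of the $K$ walks no entry before it is deleted. That walk reaches it and returns true. This proves the claim and (a).

For (b), the link found is live either at the read \texttt{(**)} or at the read of \texttt{done}.

For (c), suppose that the \texttt{LL} of the iteration sees status asking. By (S1), that ask is answered by an attach before $t$. So, whatever the \texttt{LL} sees, every attach at $c$ after $t$ answers an ask that was made after the call began. Such an attach reads the epoch of $u$ after $b$ was retired. Thus no link from $c$ into $b$ is created after $t$. A link from $c$ into $b$ that is live at or after the return would then be live from $t$ to the return, contradicting the claim.

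Finally, a process finishes $b$ only after seeing that $b$ is retired and then getting false from \busy.
\end{proof}

\begin{lemma}\label{lem:bucket}
No bucket ever has more than $K$ entries.
\end{lemma}
\begin{proof}
Take a shortest execution violating this and remove its last step. Lemma~\ref{lem:busy} applies to what remains. At any time in it, the unfinished epochs of a bucket have live links, whose targets are distinct by Observation~\ref{obs:basic}(d). These targets are unfinished, so they occupy distinct slots. A bucket covers $d$ slots, so it has at most $d$ unfinished epochs. By Lemma~\ref{lem:sweep} it has at most $3d$ entries. The removed step adds at most one, a contradiction.
\end{proof}

Next we show that the links of a process survive for as long as it needs them.

\begin{lemma}\label{lem:pin}
In every \acq, $L_i$ is a link out of $n_i$ that is live at the read marked \texttt{(*)}. The link $L_0$ is cut by the matching \rel, and for $i\ge1$ the link $L_i$ can be cut only after $L_{i-1}$ is cut.
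\end{lemma}
\begin{proof}
We use induction on $i$. At a leaf, processes other than the owner can only attach. So the owner's asks and detaches always succeed, and the leaf is idle when \acq{} begins. The first \refresh{} asks, and by the end of the second the status is a link. It stays so until the owner's \rel.

Let $i\ge1$. Let $I$ be the interval from the start of iteration $i$ of the upward loop until $L_{i-1}$ is cut, or forever if it is never cut. By induction, $L_{i-1}$ is a live link into $n_i$ during $I$, and $I$ includes the rest of the \acq. By Lemma~\ref{lem:busy}, $n_i$ is not finished during $I$, and no detach in epoch $n_i$ has both its \texttt{LL} and its commit in $I$.

If $n_i$ is retired before the read \texttt{(*)}, then the link it was retired with stays live, and stays in \texttt{rec}, for the rest of $I$. This link is $L_i$.

Otherwise $n_i$ is current throughout the three calls to \refresh, so each executes an \texttt{SC}. By (S1), at least three commits occur in $I$ before the read \texttt{(*)}, and none is a retire. By (S2), only the first commit in $I$ can be a detach in epoch $n_i$. Thus the second leaves the status asking or a link, and the third leaves a link. For the rest of $I$ that link can only be touched or retired, so it is $L_i$ and it stays live.
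\end{proof}

\begin{observation}\label{obs:backed}
Let $n$ be an epoch of an internal node. Whenever a link out of $n$ is created or touched, some link into $n$ is live.
\end{observation}
\begin{proof}
A process that asks or touches in epoch $n$ is in the upward loop of an \acq{} with $n_i=n$. Its $L_{i-1}$ is live for the rest of that \acq. If it asks, then by Lemma~\ref{lem:pin} the attach answering it occurs before its read \texttt{(*)}.
\end{proof}

The downward loop ensures that the links lead to a recent version.

\begin{lemma}\label{lem:fresh}
The epoch $n_H$ obtained by an \acq{} is current at some moment during that \acq.
\end{lemma}
\begin{proof}
Let $t_H$ be the time of invocation. For $1\le i<H$, let $t_i$ be the time at which the downward loop completes its two calls at $u_i$. Let $e_i$ be the epoch of $u_i$ at $t_i$. For $1\le i<H$, call a status of $u_i$ \emph{stale} if it is a link into an epoch older than $e_{i+1}$. We claim that the status of $u_i$ is never stale from $t_i$ on.

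A commit whose \texttt{LL} follows $t_{i+1}$ does not leave a stale status. Indeed, an attach or a touch at an internal node leaves a link into an epoch read from the parent after the \texttt{LL}, and the other commits leave no link in the status. If both calls at $u_i$ execute an \texttt{SC}, then two commits occur between $t_{i+1}$ and $t_i$, and the claim follows from (S2).

Otherwise one of the calls sees either status idle or a link into the epoch that it then reads from the parent. That status is not stale. The next commit is not an attach, so it does not make the status stale. All later commits have their \texttt{LL} after $t_{i+1}$. This proves the claim.

The link $L_0$ answers an ask made after $t_1$, so $n_1\ge e_1$. Suppose that $n_i\ge e_i$ with $i<H$. Then $n_i$ was not retired before $t_i$. So $L_i$ was the status of $u_i$ at or after $t_i$, either at the read \texttt{(*)} or just before $n_i$ was retired. By the claim, $n_{i+1}\ge e_{i+1}$. Thus $n_H$ is at least as recent as the version current at invocation. It also became current before the response, which proves the lemma.
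\end{proof}

For precision, we must show that nothing is left behind. A configuration is \emph{quiescent} if no VM operation is pending. Processes may still hold versions in it.

\begin{lemma}\label{lem:leak}
In a quiescent configuration, every retired unfinished epoch of a node $u$ at height $i$ is the epoch $n_i$ of some process below $u$ that holds a version.
\end{lemma}
\begin{proof}
Fix a quiescent configuration $C$. Let $n$ be an epoch at height $i\ge1$. Suppose that in $C$ either $n$ has a live outgoing link $L$, or $n$ is a retired unfinished epoch of the root. We claim that some link into $n$ is live in $C$.

Suppose not. Let $t$ be the time when $L$ was created or, at the root, when $n$ was retired. Some link into $n$ was live at $t$. In the first case this is Observation~\ref{obs:backed}, and in the second the link is $L_{H-1}$ of the process calling \set. So there is a last time $t'>t$ before $C$ at which a link into $n$ is cut, say by process $p$. No link into $n$ is live between $t'$ and $C$.

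By Observation~\ref{obs:basic}(c), $p$ cut its own $L_{i-1}$, so its $n_i$ is $n$. If $i<H$, its $L_i$ is live at $t'$ by Lemma~\ref{lem:pin}. So is $L$, and therefore $L_i=L$. Process $p$ next runs \texttt{cut}$(i)$, which completes before $C$. By Lemma~\ref{lem:busy}(b), its calls to \busy{} return false.

If $p$ finds $n$ current, then $i<H$ and $p$ tries to detach $L$. This fails, because $L$ is live in $C$. For the same reason, the first commit after $p$'s \texttt{LL} is not a detach. It is not a touch, by Observation~\ref{obs:backed}. So it is a retire, and $p$ goes on to the second half of \texttt{cut}. If $p$ finds $n$ retired, it goes there directly. The test of \texttt{rec} passes, since $n$ is unfinished. Then $p$ finishes $n$, unless another process does so first. Either outcome contradicts the assumption on $n$, and the claim follows.

Now start from a retired unfinished epoch. At a non-root node it has a live outgoing link, so the claim applies to it in all cases. Repeating the claim gives a chain of live links from a leaf to this epoch. The owner of that leaf holds a version, and all of its links are live by Lemma~\ref{lem:pin}. By Observation~\ref{obs:basic}(a), the chain consists of its links.
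\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
All loops are bounded, so any finite execution can be extended to a quiescent one, and it suffices to linearize the extension. We identify versions with root epochs and choose these linearization points.
\begin{itemize}
\item An \acq{} is linearized at a moment given by Lemma~\ref{lem:fresh}.
\item A successful \set{} is linearized at its commit, and an unsuccessful one at its response.
\item A \rel{} that returns a version is linearized at its finishing CAS on the root. Every other \rel{} is linearized at its invocation.
\end{itemize}

By Lemmas~\ref{lem:busy} and~\ref{lem:pin}, a version $v$ can be finished only after every \acq{} that obtains $v$ has had its matching \rel{} invoked. In particular, the slot of $v$ has not been reused when an \acq{} reads its data pointer. So \acq{} returns the right value.

Only \set{} commits at the root. A \set{} therefore succeeds only if the caller's version is current, and fails only if a successful \set{} has replaced it.

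Suppose that a \rel{} returns $v$. Then $v$ is no longer current. Every other \rel{} of $v$ returns the empty list, since $v$ is finished only once. Each of them was invoked, and hence linearized, earlier, and every \acq{} of $v$ has such a \rel{} or this one. So this \rel{} gives up the last hold on $v$.

Suppose that a \rel{} of $v$, linearized at time $t$, returns the empty list. We must show that $v$ is still live. This is clear if $v$ is current at $t$. Otherwise every \acq{} of $v$ is linearized before $t$. If $v$ is eventually finished, then the \rel{} that finishes it is linearized after $t$, and its caller still holds $v$. If $v$ is never finished, Lemma~\ref{lem:leak} gives a process that holds $v$ until the end of the execution.
\end{proof}

\subsection{Proof of Time and Space Bounds}\label{app:space}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
By Lemma~\ref{lem:store}, \refresh{} and \set{} take $O(1)$ time, so \acq{} takes $O(H)$ time. A call to \busy{} takes $O(dK^2)=O(d^3)$ time, and \rel{} makes at most $2H$ such calls. The time bounds follow from $H=3h$ and $d^3\le8P^{1/h}$.

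For space, we show that a node $u$ at height $i$ never has more than $s_u$ retired unfinished epochs. From any configuration, complete all pending operations without starting new ones. Each of these epochs either is finished by one of the pending releases or is covered by Lemma~\ref{lem:leak}. In both cases it equals the final value of $n_i$ of some process below $u$. There are only $s_u$ such values.

By Lemma~\ref{lem:sweep}, the main list of $u$ has at most $3s_u$ entries. An unused slot is taken only when all previously used slots are in that list, so $3s_u+1$ slots suffice. Each child of $u$ then needs $\lceil(3s_u+1)/d\rceil$ buckets. There are at most $\min(d,s_u)$ children, so together they need $O(s_u)$ buckets. The values $s_u$ sum to $P$ on each level, and each process keeps $O(H)$ private words. The total is $O(HP)$.
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}

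We let CAS return the previous value of its location, which only strengthens the results.

\subsection{Proof of the Trade-off}

Let $C_0$ be the configuration reached when one process, the \emph{writer}, has acquired the initial version $v_0$. Call the other $P-1$ processes \emph{readers}. Each reader will perform at most one \acq, which we pad with reads to exactly $a$ steps. Put
\[
N=2^a,\qquad m=N(a+2r),\qquad R=12\,a\,m\,2^N .
\]

\myparagraph{Traces.}
Readers will run in rounds. Among the readers that access a location in a round, one is the leader and determines the value left there. A trace records the steps of one reader together with the histories of its leaders.

Formally, we define traces by induction on their length $i\le a$. Each trace $T$ has a reader, a local state of that reader after $i$ steps, and a set $\past(T)$ of shorter traces. If $i<a$, the state determines the reader's next instruction. We say that $T$ is \emph{on} the location $\loc(T)$ of that instruction.

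A finite set $S$ of traces of length less than $a$ is \emph{closed} if $\past(M)\subseteq S$ for all $M\in S$. It is \emph{coherent} if it is closed and, of any two distinct members on the same location, one is in the past of the other. Members of a coherent set on the same location $x$ thus have distinct lengths. Let $\last(S,x)$ be the longest of them, or a symbol $\bot_x$ if there is none. A closed subset of a coherent set is coherent. The past of every trace will be coherent.

For a trace $T$ of length $i<a$, let $\prev(T)=\last(\past(T),\loc(T))$. Let $\val(\bot_x)$ be the value of $x$ in $C_0$. Let $\val(T)$ be the value obtained by applying the next instruction of $T$ to $\val(\prev(T))$. The \emph{type} of $T$ is \emph{write} if that instruction is a write, \emph{changing} if it is a CAS that changes this value, and \emph{passive} otherwise. The \emph{signature} of $T$ consists of $i$, $\loc(T)$, its type and $\prev(T)$.

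There is one trace of length zero for each reader, with its initial state and an empty past. Now let $T$ and $L$ be traces with the same signature, possibly equal, and suppose that
\[
\past(T)\cup\past(L)\cup\{L\}
\]
is coherent. Then the pair $T\cdot L$ is a trace of the reader of $T$. It is one step longer than $T$, and its past is the displayed set. Its state is the one reached when the next instruction of $T$ gets the following response. A write gets an acknowledgment. A changing CAS with $L\ne T$ gets $\val(L)$. In all other cases the response is $\val(\prev(T))$. By induction, a trace of length $i$ has at most $2^i-1<N$ members in its past.

Let $S$ be coherent. If $T\cdot L$ and $T\cdot L'$ both have their pasts in $S$, then $L=L'$, because they have the same length and location. So the traces of a reader $q$ whose pasts lie in $S$ are the prefixes of a single longest one, which we denote by $\run(S,q)$. Let $Q(S)$ be the set of readers of the members of $S$.

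\begin{lemma}\label{lem:realize}
Let $S$ be coherent and let $Q\supseteq Q(S)$ be a set of readers. There is an execution from $C_0$, involving only $Q$, after which every $q\in Q$ is in the state of $\run(S,q)$ and every location $x$ holds $\val(\last(S,x))$.
\end{lemma}
\begin{proof}
In round $i=0,\dots,a-1$, a reader $q\in Q$ takes a step if $\run(S,q)$ has a prefix $T\cdot L$ with $T$ of length $i$. We maintain that before round $i$ each location $x$ holds $\val(\last(S_i,x))$, where $S_i$ consists of the members of $S$ shorter than $i$.

All readers that access $x$ in round $i$ have the same $L$, namely the unique member of $S$ of length $i$ on $x$. Conversely, if such a member $L$ exists, then its own reader is among them, since $L\cdot L$ is a trace with its past in $S$. By coherence, $\prev(L)=\last(S_i,x)$. All the steps on $x$ have the type of $L$. Schedule the reader of $L$ last if this type is write, and first otherwise. Every step then gets its prescribed response, and $x$ is left with $\val(L)$.
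\end{proof}

The next lemma is the only place where we use the specification of VM. For a set $X$ of locations, say that a trace $T$ with $S\subseteq\past(T)$ \emph{hits $X$ outside $S$} if some member of $\past(T)\setminus S$ is on a location in $X$.

\begin{lemma}\label{lem:probe}
For every coherent $S$ with $|S|<N$, there is a set $X$ of at most $m$ locations with the following property. Among the traces of length $a$ whose past contains $S$, all but at most $|S|$ hit $X$ outside $S$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:realize} to $S$ and $Q(S)$, and continue as follows. One at a time, the readers in $Q(S)$ complete their \acq{} and then \rel. Then the writer performs \set{} and \rel. Call this continuation $\beta$. The \set{} succeeds, and by precision the writer's \rel{} returns $v_0$. Let $X$ be the set of locations accessed in $\beta$. Then $|X|\le|S|(a+r)+2r\le m$.

Let $T$ be a trace of length $a$, with reader $q$ and past $W\supseteq S$, that does not hit $X$ outside $S$. Then $\last(W,x)=\last(S,x)$ for all $x\in X$. We also have $\run(W,p)=\run(S,p)$ for all $p\in Q(S)$. Otherwise some trace $\run(S,p)\cdot L$ would have its past in $W$. The trace $L$ is on the first location that $p$ accesses in $\beta$, so $L\in S$. As $S$ is closed, this contradicts the maximality of $\run(S,p)$.

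Suppose that $q\notin Q(S)$. Apply Lemma~\ref{lem:realize} to $W$ and $Q(W)\cup\{q\}$. The resulting configuration agrees with the one before $\beta$ on the locations in $X$ and on the states of the writer and of $Q(S)$. So $\beta$ can be run from it, and the writer's \rel{} again returns $v_0$. But $q$ has completed an \acq{} of $v_0$ and has not released it, a contradiction.

Hence $q\in Q(S)$ and $T=\run(W,q)=\run(S,q)$. There are at most $|S|$ such traces.
\end{proof}

\myparagraph{Weights and leaders.}
For a finite family $\mathcal G$ of traces and a set $J$ of traces, define
\[
\mu_J(\mathcal G)=\sum_{T\in\mathcal G:\ J\subseteq\past(T)}R^{-|\past(T)\setminus J|}.
\]
Adding to $J$ the pasts of its members keeps the same traces in the sum and decreases no term. We call this \emph{closing} $J$. If $\mu_J(\mathcal G)>0$, the result is a closed subset of a past, so it is coherent and has fewer than $N$ members. Call $\mathcal G$ \emph{thin} if $\mu_J(\mathcal G)\le2$ for every $J$.

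We build finite families $\mathcal F_0,\dots,\mathcal F_a$. Let $\mathcal F_0$ consist of the $P-1$ traces of length zero. Given $\mathcal F_i$ with $i<a$, choose for each signature $\sigma$ of length $i$ an inclusion-maximal thin family $\mathcal L_\sigma$ among the members of $\mathcal F_i$ with that signature. Call its members \emph{leaders}. Let $\mathcal F_{i+1}$ consist of all traces $T\cdot L$ in which $T\in\mathcal F_i$ and $L$ is a leader. The past of every trace in these families consists of leaders.

A leader may have a large past. The next lemma shows that thinness nevertheless keeps the weight from concentrating on any small set of locations.

\begin{lemma}\label{lem:spread}
Let $\mathcal G\subseteq\mathcal F_i$ satisfy $\mu_J(\mathcal G)\le z$ for all $J$. Let $S$ be coherent with $|S|<N$, and let $X$ be a set of at most $m$ locations. Let $\mathcal G'$ consist of the traces in $\mathcal G$ whose past contains $S$ and that hit $X$ outside $S$. Then $\mu_S(\mathcal G')\le z/4$.
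\end{lemma}
\begin{proof}
For $T\in\mathcal G'$, take a shortest member $M$ of $\past(T)\setminus S$ that is on a location of $X$, say $x$. The shorter members of $\past(T)$ on $x$ lie in $S$. No longer member on $x$ lies in $S$, since its past contains $M$ and $S$ is closed. Hence $\prev(M)=\last(S,x)$. The signature of $M$ is therefore determined by $x$, its length and its type. It belongs to a set $\Sigma$ of at most $3am$ signatures that does not depend on $T$.

Write $S_M=S\cup\past(M)\cup\{M\}$, and note that $S_M\subseteq\past(T)$. Summing over the leaders $M\notin S$ with signature in $\Sigma$ gives
\[
\mu_S(\mathcal G')\le\sum_M R^{-|S_M\setminus S|}\,\mu_{S_M}(\mathcal G)
\le\frac zR\sum_M R^{-|\past(M)\setminus S|}.
\]
For one signature $\sigma$, group its leaders by $J=\past(M)\cap S$. By thinness, their contribution to the last sum is at most
\[
\sum_{J\subseteq S}\mu_J(\mathcal L_\sigma)\le2\cdot2^{|S|}\le2^N .
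\]
Thus $\mu_S(\mathcal G')\le 3am\,2^Nz/R=z/4$.
\end{proof}

We now bound the total weight of $\mathcal F_a$ from both sides.

\begin{lemma}\label{lem:grow}
$\mu_\emptyset(\mathcal F_a)\ge(P-1)/(2R)^a$.
\end{lemma}
\begin{proof}
Fix $i<a$ and $T\in\mathcal F_i$, with signature $\sigma$. There is a set $S\subseteq\past(T)$ with $\mu_S(\mathcal L_\sigma)\ge1$. If $T$ is a leader, take $S=\past(T)$. Otherwise maximality gives an $S$ with $\mu_S(\mathcal L_\sigma\cup\{T\})>2$. The trace $T$ must contribute to this sum, so $S\subseteq\past(T)$, and it contributes at most $1$. By closing $S$, we may assume that it is coherent.

Let $X$ be the set of locations of the members of $\past(T)$. Call $L\in\mathcal L_\sigma$ \emph{good} if $S\subseteq\past(L)$ and $L$ does not hit $X$ outside $S$. Lemma~\ref{lem:spread}, with $\mathcal G=\mathcal L_\sigma$ and $z=2$, gives
\[
\sum_{L\text{ good}}R^{-|\past(L)\setminus S|}\ge\frac12 .
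\]

Let $L$ be good. Then $\past(T)\cap\past(L)=S$. The members of $\past(T)\cup\past(L)$ on a location in $X$ all lie in $\past(T)$, and those on any other location all lie in $\past(L)$. So this union is coherent. Since $\prev(T)=\prev(L)$, all its members on $\loc(T)$ lie in $\past(L)$. So it remains coherent when $L$ is added. Therefore $T\cdot L\in\mathcal F_{i+1}$, and
\[
|\past(T\cdot L)|=|\past(T)|+|\past(L)\setminus S|+1 .
\]
Summing over good $L$ and then over $T$ gives $\mu_\emptyset(\mathcal F_{i+1})\ge\mu_\emptyset(\mathcal F_i)/(2R)$. Finally, $\mu_\emptyset(\mathcal F_0)=P-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $z=\max_J\mu_J(\mathcal F_a)$. The maximum exists because only finitely many sets $J$ give a nonzero value. By closing, it is attained at a coherent $S$ with $|S|<N$. Take $X$ from Lemma~\ref{lem:probe}.

The traces that hit $X$ outside $S$ contribute at most $z/4$ to $\mu_S(\mathcal F_a)$, by Lemma~\ref{lem:spread}. There are fewer than $N$ other terms, each at most $1$. Hence $z\le z/4+N$, and so $z\le2N\le4^a$. Lemma~\ref{lem:grow} now gives $P-1\le(8R)^a$. Since $8R=96\,a\,2^{a+2^a}(a+2r)$, the theorem follows.
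\end{proof}

\subsection{Proofs of the Logarithmic and Contention Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let all $P$ processes acquire $v_0$, and let one of them then perform a \set. Call the resulting configuration $C$. From $C$, run all $P$ releases in rounds, with each unfinished process taking one step per round. Order the steps of a round on each location as follows. First come the reads and the CAS steps that would not change the value held at the start of the round. Then come the other CAS steps, of which only the first succeeds. The writes come last. We may assume that all releases terminate. By precision, one of them returns $v_0$, say after $t$ steps.

The \emph{source} of a read or CAS is the last earlier write or value-changing CAS on the same location after $C$, if there is one. Close a step under taking sources and taking earlier steps of the same process. For a step in round $i$, the closure involves at most $3^i$ processes. Indeed, the source of the step is either from an earlier round, or is a successful CAS whose own source and predecessor are from earlier rounds. Together with the predecessor of the step, this gives at most three sets of at most $3^{i-1}$ processes each. Here a missing predecessor is replaced by the process itself.

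A closed set of steps, taken in its original order, is an execution from $C$ with the same responses. Apply this to the closure of the steps of the \rel{} that returns $v_0$. If $3^t<P$, we get an execution in which $v_0$ is returned although some holder has not begun its \rel. Hence $t\ge\log_3P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contention}]
Running alone from $C_0$, the writer's \set{} and \rel{} access at most $2r$ locations and return $v_0$. Each reader's solo \acq{} from $C_0$ must change one of these locations, since otherwise the writer would still return $v_0$ after it. So some location $x$ is changed in the solo runs of $M\ge(P-1)/(2r)$ readers.

For each of these readers, take the set of locations other than $x$ that its solo run accesses, and pad it to size $a$ with private dummy elements. The sets are distinct. The sunflower lemma~\cite{ER} states that any family of more than $a!\,(k-1)^a$ sets of size $a$ contains $k$ sets whose pairwise intersections are all equal. It gives $k\ge M^{1/a}/a$ readers such that every location accessed by two of them is accessed by all of them. Let $Z$ be the set of locations accessed by all $k$. Then $x\in Z$ and $|Z|\le a$.

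Run these readers one after another, stopping each just before it first changes a location in $Z$. Each behaves as in its solo run. Afterwards, $\kappa\ge k/a$ of them are about to modify the same location, which proves the first claim.

Invoke these $\kappa$ steps together and let them respond one at a time. Their total contention is at least $\kappa(\kappa-1)/2$. The execution contains at most $a\kappa+1$ VM operations, all of them acquires. If $a$ and the amortized contention are constant, then $\kappa=O(1)$, and so $r=\Omega(P)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ADT} Y.~Afek, D.~Dauber and D.~Touitou. Wait-free made fast. In \emph{STOC}, 1995.

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194(3), 2021.

\bibitem{Barnes} G.~Barnes. A method for implementing lock-free shared-data structures. In \emph{SPAA}, 1993.

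\bibitem{MVGC} N.~Ben-David, G.~E. Blelloch, P.~Fatourou, E.~Ruppert, Y.~Sun and Y.~Wei. Space and time bounded multiversion garbage collection. In \emph{DISC}, 2021. arXiv:2108.02775.

\bibitem{BBSW} N.~Ben-David, G.~E. Blelloch, Y.~Sun and Y.~Wei. Multiversion concurrency with bounded delay and precise garbage collection. In \emph{SPAA}, 2019. Full version: arXiv:1803.08617.

\bibitem{BW} G.~E. Blelloch and Y.~Wei. Concurrent reference counting and resource management in wait-free constant time. arXiv:2002.07053, 2020.

\bibitem{copy} G.~E. Blelloch and Y.~Wei. LL/SC and atomic copy: Constant time, space efficient implementations using only pointer-width CAS. In \emph{DISC}, 2020.

\bibitem{SNZI} F.~Ellen, Y.~Lev, V.~Luchangco and M.~Moir. SNZI: Scalable nonzero indicators. In \emph{PODC}, 2007.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society}, 35, 1960.

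\bibitem{HK} D.~Hendler and V.~Khait. Complexity tradeoffs for read and update operations. In \emph{PODC}, 2014.

\bibitem{Hrushovski} E.~Hrushovski. A new strongly minimal set. \emph{Annals of Pure and Applied Logic}, 62(2), 1993.

\bibitem{ARC} M.~Ianni, A.~Pellegrini and F.~Quaglia. A wait-free multi-word atomic (1,N) register for large-scale data sharing on multi-core machines. arXiv:1707.07478, 2017.

\bibitem{wakeup} P.~Jayanti. A time complexity lower bound for randomized implementations of some shared objects. In \emph{PODC}, 1998.

\bibitem{farray} P.~Jayanti. $f$-arrays: Implementation and applications. In \emph{PODC}, 2002.

\bibitem{KA} Y.-J. Kim and J.~H. Anderson. A time complexity lower bound for adaptive mutual exclusion. \emph{Distributed Computing}, 24(6), 2012.

\bibitem{Michael} M.~M. Michael. Hazard pointers: Safe memory reclamation for lock-free objects. \emph{IEEE Transactions on Parallel and Distributed Systems}, 15(6), 2004.

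\bibitem{vcas} Y.~Wei, N.~Ben-David, G.~E. Blelloch, P.~Fatourou, E.~Ruppert and Y.~Sun. Constant-time snapshots with applications to concurrent data structures. In \emph{PPoPP}, 2021.

\end{thebibliography}

\end{document}
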